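\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\src}{\mathit{src}}
\newcommand{\ert}{\mathit{ert}}
\newcommand{\NSYN}{\mathit{NSYN}}

\title{On the Synchronization Rate for Road Colorings of Eulerian
Digraphs and Digraphs with Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Synchronization Rate for Road Colorings}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
By the Road Coloring Theorem, every primitive digraph with $n$
vertices and constant out-degree $k$ can be colored into a
synchronizing automaton. When the letters arrive independently and
uniformly at random, a synchronizing coloring may still need
exponential expected time to reset. We ask whether the coloring can
be chosen so that it synchronizes quickly by itself.

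We answer this question for two classes. If a strongly connected
digraph has a loop at every vertex, then the expected reset time of
its best coloring lies between $1/(2\Phi)$ and
$k^3n^{O(\log k)}\Phi^{-2}$, where $\Phi$ is the conductance. The
exponent of $n$ is an absolute constant if at least half of the edges
at every vertex are loops. If a primitive digraph is Eulerian, then
it has a coloring with expected reset time at most $kn^4/3$, and
order $kn^3$ may be necessary. Both colorings can be found in
polynomial time, the first one by a randomized algorithm.
\end{abstract}

\section{Preliminaries}

In this paper a \emph{digraph} $G$ is finite and strongly connected,
may have loops and parallel edges, and has the same out-degree
$k\ge2$ at every vertex. Its vertices are also called \emph{states}.
Their set is $Q$, and $n=|Q|$. The digraph is \emph{primitive} if the
lengths of its cycles have greatest common divisor $1$, and
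\emph{Eulerian} if every in-degree equals $k$.

A \emph{coloring} of $G$ labels the edges by the letters of a
$k$-letter alphabet $\Sigma$ so that every letter leaves every vertex
once. The result is a complete deterministic automaton $\A$. We write
$q.w$ for the state reached from $q$ by a word $w$. A word $w$ is
\emph{reset} if $q.w$ does not depend on $q$, and $\A$ is
\emph{synchronizing} if it has a reset word.

Let the input letters be independent and uniformly distributed, and
let $\NSYN_L$ be the set of non-reset words of length $L$. The
\emph{synchronization rate constant} and the \emph{expected reset
time} of $\A$ are
$$\src(\A)=\lim_{L\to\infty}\Prob(\NSYN_L)^{1/L},\qquad
\ert(\A)=\sum_{L\ge0}\Prob(\NSYN_L).$$
A word with a reset factor is reset, so $\Prob(\NSYN_L)$ is
submultiplicative in $L$. For $n\ge2$ this gives
$\Prob(\NSYN_L)\ge\src(\A)^L$, whence
\begin{equation}\label{eq_rate}
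\src(\A)\le 1-1/\ert(\A).
\end{equation}
We denote by $\ert(G)$ the minimum of $\ert(\A)$ over the colorings
of $G$.

The rate constant was introduced for $\epsilon$-machines by Travers
and Crutchfield~\cite{TC}. Berlinkov~\cite{Ber} identified it with
the spectral radius of the transition matrix on pairs of distinct
states, and so approximated it in polynomial time. (The states of an
$\epsilon$-machine must generate different futures, but this
condition plays no role in that computation.) He also contrasted an
observer who may apply a reset word with an observer who can only
wait for one.

Road coloring has been studied mainly for the first observer.
Trahtman~\cite{Tr} proved that every primitive digraph has a
synchronizing coloring, which solved the problem of Adler, Goodwyn
and Weiss~\cite{AGW}. The Eulerian case had been settled by
Kari~\cite{Kari}, who also proved a quadratic bound on the length of
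a shortest reset word in that case. Later work concerns finding the
coloring quickly~\cite{BP}, colorings with short reset
words~\cite{AGV}, and colorings with stronger reachability
properties~\cite{VZ}.

These results say little to the second observer, since a given word
of length $n$ appears only after about $k^n$ letters.
Gusev~\cite{Gu} showed that the expected reset time of a
synchronizing automaton can indeed be exponential; for the rate
constant of random automata see~\cite{Cheng}. If every vertex
receives its own independent letter, then all trajectories merge in
time polynomial in $n$ and in the mixing time of the random walk on
$G$, see~\cite{PW98}. In a coloring all vertices share one letter,
and the question is whether the same can still be achieved.

A bottleneck in $G$ slows down every coloring. To measure it, let
$\pi$ be the stationary distribution of the simple random walk on
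$G$. For $S\subseteq Q$ let $F(S)$ be the probability that one step
of the stationary walk leads from $S$ to $Q\setminus S$. By
stationarity $F(S)=F(Q\setminus S)$. The \emph{conductance} of a
digraph with $n\ge2$ is
$$\Phi=\min_{\emptyset\ne S\subsetneq Q}
\frac{F(S)}{\pi(S)\,\pi(Q\setminus S)}.$$
We have $0<\Phi\le2$, and $1/\Phi$ is at most a constant times the
mixing time~\cite{LP}.

In Section~\ref{sec_loops} we show that bottlenecks are the only
obstacle to a polynomial expected reset time when every vertex has a
loop and $k$ is bounded. The same holds for arbitrary $k$ when the
digraph is \emph{lazy}, that is, at least half of the edges at every
vertex are loops. Apart from the loops, the digraph is arbitrary. In
Section~\ref{sec_euler} we prove that $\ert(G)\le kn^4/3$ for every
primitive Eulerian digraph. To our knowledge, no polynomial bounds
were known for either class. Section~\ref{sec_lower} gives a cubic
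lower bound in the Eulerian case. It also shows that a digraph in
both classes can have a synchronizing coloring that is exponentially
slow, so the choice of the coloring matters.

\section{Coloring Digraphs with Loops}\label{sec_loops}

Throughout this section $n\ge2$. The first two lemmas hold for all
digraphs.

\begin{lemma}\label{lem_bottleneck}
$\ert(G)\ge 1/(2\Phi)$.
\end{lemma}
\begin{proof}
Fix a coloring and a set $S$ attaining $\Phi$. Choose independently
two states $p,q$ with distribution $\pi$ and a random word $w$ of
length $L$. If $p\in S$, $q\notin S$ and $w$ is reset, then the path
from $p$ leaves $S$ or the path from $q$ enters $S$. Hence
$$\pi(S)\pi(Q\setminus S)\,\Prob(w\text{ is reset})\le
\pi(Q\setminus S)\,LF(S)+\pi(S)\,LF(S)=LF(S).$$
Thus $\Prob(\NSYN_L)\ge\max(0,1-L\Phi)$, and we sum over $L$. \qed
\end{proof}

For example, take the states $(j,\pm)$ with $0\le j<m$. Give
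$(j,\pm)$ a loop, an edge to $(0,\pm)$ and an edge to $(j+1,\pm)$,
where $(m,\pm)$ means $(0,\mp)$. Then $\pi(j,\pm)=2^{-j}\pi(0,\pm)$
and $\Phi\le\frac43\,2^{-m}$. So every coloring of this digraph has
expected reset time at least $2^{n/2-2}$, and no polynomial bound in
$n$ and $k$ alone can hold in general.

For a function $f$ on $Q$ and a word $w$ put
$$\pi(f)=\sum_{q\in Q}\pi(q)f(q),\qquad f_w(q)=f(q.w).$$
For $f:Q\to\{0,1\}$ put also $V(f)=\pi(f)(1-\pi(f))$. Weighting
preimages by $\pi$ goes back to Friedman~\cite{Fr}. The next lemma
combines this idea with the square root potential that Morris and
Peres~\cite{MP} use for evolving sets.

\begin{lemma}\label{lem_criterion}
Let $\A$ be a coloring, $h\ge1$ an integer and $0<\gamma\le1$.
Suppose that for every $f:Q\to\{0,1\}$ there is a word $w$ of length
at most $h$ with $|\pi(f_w)-\pi(f)|\ge\gamma V(f)$. Then
$$\ert(\A)\le 96\,hn\,k^h\gamma^{-2}\ln k.$$
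\end{lemma}
\begin{proof}
Let $\varphi(z)=\sqrt{z(1-z)}$, so that
$\varphi''=-1/(4\varphi^3)$. Fix $z\in(0,1)$ and put $V=z(1-z)$. If
$|z'-z|\le\gamma V$, then $z'(1-z')\le2V$, whence
$-\varphi''(z')\ge1/(12V^{3/2})$. By Taylor's formula and concavity,
at every point of $[0,1]$ at distance at least $\gamma V$ from $z$
the function $\varphi$ lies below its tangent at $z$ by at least
$\gamma^2\varphi(z)/24$.

Let $f:Q\to\{0,1\}$ be non-constant, let $u$ be a random word of
length $h$, and let $u_j$ be its suffix of length $j$. Since
$f_{av}=(f_v)_a$ and $\pi$ is stationary, the sequence
$Z_j=\pi(f_{u_j})$ is a martingale. Take the word $w$ given for $f$,
and let $j=|w|$. The event $u_j=w$ has probability at least $k^{-h}$.
Therefore
$$\E\,\varphi(Z_h)\le\E\,\varphi(Z_j)\le(1-\theta)\varphi(Z_0),
\qquad\theta=\gamma^2k^{-h}/24.$$
This is also true for constant $f$. By iteration, a random word $u$
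of length $mh$ satisfies $\E\sqrt{V(f_u)}\le(1-\theta)^m/2$.

Let $\pi_{\min}$ be the least value of $\pi$. Every state is at
distance less than $n$ from a state of weight at least $1/n$, so
$\pi_{\min}\ge k^{-n}/n$. If $u$ is not reset, then $f_u$ is
non-constant for the indicator $f$ of some single state, and then
$V(f_u)\ge\pi_{\min}/2$. Markov's inequality for these $n$ indicators
gives
$$\Prob(\NSYN_{mh})\le n\,\pi_{\min}^{-1/2}(1-\theta)^m
\le k^{2n}(1-\theta)^m.$$
As $\Prob(\NSYN_L)$ does not increase with $L$, we get
$$\ert(\A)\le h\sum_{m\ge0}\min\{1,k^{2n}(1-\theta)^m\}
\le\frac{h(2n\ln k+2)}{\theta}\le\frac{4hn\ln k}{\theta},$$
which is the required bound. \qed
\end{proof}

To obtain a polynomial bound we need $h$ to be logarithmic in $n$.
Such words can be far too short to cross the digraph, let alone to
reset it. We construct a coloring in which \emph{linear combinations}
of them isolate single edges.

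From now on every vertex has at least $\ell\ge1$ loops. Put
$c=\ell+1$. Every vertex also has an edge that is not a loop, so
$c\le k$. We first select one such edge at every vertex.

\begin{lemma}\label{lem_tree}
There is a map $g:Q\to Q$ with exactly one cycle such that
$q\to g(q)$ is a non-loop edge of $G$ for every $q$, and
$$\sum_{q\in Q}\pi(q)\,|f(g(q))-f(q)|\ge\frac{\Phi}{n^3}\,V(f)
\quad\text{for every }f:Q\to\{0,1\}.$$
\end{lemma}
\begin{proof}
Let $r$ be a state of maximal weight $\pi(r)$. Start with $R=\{r\}$.
While $R\ne Q$, take a heaviest state $p\notin R$ that has an edge
into $R$, let $g(p)$ be the end of this edge, and add $p$ to $R$.
Finally, let $g(r)\ne r$ be an out-neighbour of $r$. Every orbit of
$g$ passes through $r$, so $g$ has exactly one cycle.

Let $p\ne r$ lie on the $g$-path from a state $q$ to $r$. Just before
$p$ was added, the set $R$ contained $r$ and did not contain $q$. By
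the choice of $p$,
$$n\pi(p)\ge F(Q\setminus R)\ge\Phi\,\pi(R)\pi(Q\setminus R)
\ge\Phi\,\pi(q)/n.$$
Now let $f$ be non-constant, and let $q$ be a heaviest state with
$f(q)\ne f(r)$. Then $\pi(q)\ge V(f)/n$. The path from $q$ to $r$
contains a state $p\ne r$ with $f(g(p))\ne f(p)$, and this state has
weight at least $\Phi V(f)/n^3$. \qed
\end{proof}

Put $d=\lceil4\log_cn\rceil$ and $h=2d$. We give every state $q$ a
\emph{type} $t(q)\in\{1,\dots,c\}$, and call
$(t(q),t(g(q)),\dots,t(g^{h-1}(q)))$ the \emph{signature} of $q$.

\begin{lemma}\label{lem_types}
The types can be chosen so that any two states $p,q$ with the same
signature satisfy $g^{h-1}(p)=g^{h-1}(q)$.
\end{lemma}
\begin{proof}
If the cycle of $g$ has length at most $d$, give type $1$ to one of
its states and type $2$ to the others, and call these states
\emph{fixed}. Otherwise no state is fixed. Choose the types of all
non-fixed states independently and uniformly.

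Suppose $g^{h-1}(p)\ne g^{h-1}(q)$. Then $g^i(p)\ne g^i(q)$ for all
$i<h$. If $g^d(p)$ and $g^d(q)$ are both fixed, then for some
$d\le i<2d$ the state $g^i(p)$ has type $1$ while $g^i(q)$ has type
$2$. So the signatures differ.

Otherwise we may assume that $g^d(p)$ is not fixed. Then the states
$g^i(p)$, $0\le i<d$, are distinct and not fixed. Consider the
undirected graph formed by the edges $\{g^i(p),g^i(q)\}$,
$0\le i<d$. If the signatures coincide, then $t$ is constant on each
of its components. Take a component with $j$ non-fixed states. If it
contains a fixed state, then $t$ is constant on it with probability
at most $c^{-j}$. If it does not, then $j\ge2$ and the probability is
$c^{-(j-1)}$. Both numbers are at most $c^{-j/2}$, and different
components are independent. Hence the signatures coincide with
probability at most $c^{-d/2}\le n^{-2}$.

There are fewer than $n^2/2$ pairs, so the random choice succeeds
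with probability more than $1/2$. \qed
\end{proof}

We can now define the coloring $\A$. Fix $c$ letters
$a_1,\dots,a_c$. At a state $q$, the letter $a_{t(q)}$ labels the
edge $q\to g(q)$, and the other $\ell$ of these letters label loops.
The remaining letters are assigned to the remaining edges
arbitrarily.

\begin{lemma}\label{lem_key}
The coloring $\A$ satisfies the hypothesis of
Lemma~\ref{lem_criterion} with $\gamma=\Phi/(2^{h+1}n^4)$.
\end{lemma}
\begin{proof}
Fix $f:Q\to\{0,1\}$ and put
$\varepsilon=\max_{|w|\le h}|\pi(f_w)-\pi(f)|$. We use the following
linear operators on real functions $\psi$ on $Q$. Let
$M\psi=\psi\circ g$ and $T_w\psi=\psi_w$, so that $T_{uv}=T_uT_v$.
Let $D_i$ be multiplication by the indicator of the states of type
$i$. By the definition of $\A$,
\begin{equation}\label{eq_letter}
T_{a_i}=I+D_i(M-I).
\end{equation}
For a sequence of types $s=(s_1,\dots,s_j)$ with $1\le j\le h$ put
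$$X_s=D_{s_1}M\,D_{s_2}M\cdots D_{s_{j-1}}M\,D_{s_j}(M-I).$$
Then $(X_sf)(q)=f(g^j(q))-f(g^{j-1}(q))$ if the signature of $q$
begins with $s$, and $(X_sf)(q)=0$ otherwise.

The operator $X_s$ can be expressed through the letters. For $j=1$ it
equals $T_{a_{s_1}}-I$. For $j>1$ let $s'=(s_2,\dots,s_j)$. The
operator $X_{s'}$ begins with $D_{s_2}$, so $D_{s_1}X_{s'}$ equals
$X_{s'}$ if $s_1=s_2$, and $0$ otherwise. By~(\ref{eq_letter}),
$$X_s=D_{s_1}MX_{s'}=(T_{a_{s_1}}-I+D_{s_1})X_{s'}=
\begin{cases}
T_{a_{s_1}}X_{s'}, & s_1=s_2,\\
(T_{a_{s_1}}-I)X_{s'}, & s_1\ne s_2.
\end{cases}$$
By induction, $X_s$ is a signed sum of at most $2^{j-1}$ operators
$T_{ua}-T_u$, where $a$ is a letter and $|u|<j$. Since
$|\pi(f_{ua})-\pi(f_u)|\le2\varepsilon$, we obtain
\begin{equation}\label{eq_filter}
|\pi(X_sf)|\le2^j\varepsilon.
\end{equation}

We apply this twice to the function $f'=M^{h-1}f$, which also takes
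values in $\{0,1\}$. First, the functions $X_sf$ with $s$ of length
$j$ sum to $M^jf-M^{j-1}f$, and at most $n$ of them are nonzero.
Summing~(\ref{eq_filter}) over these $s$ and over $j<h$ gives
$|\pi(f')-\pi(f)|\le n2^h\varepsilon$. Hence
$$V(f)\le V(f')+n2^h\varepsilon.$$

Second, let $s$ have length $h$. By Lemma~\ref{lem_types}, the
function $X_sf$ takes the same value at all states with signature
$s$, and it vanishes elsewhere. So $\pi(|X_sf|)=|\pi(X_sf)|$. Summing
over the signatures gives
$$\sum_{q\in Q}\pi(q)\,|f'(g(q))-f'(q)|\le n2^h\varepsilon,$$
whence $V(f')\le n^42^h\varepsilon/\Phi$ by Lemma~\ref{lem_tree}.

As $\Phi\le2\le n$, the two estimates yield
$V(f)\le2^{h+1}n^4\varepsilon/\Phi$, that is,
$\varepsilon\ge\gamma V(f)$. \qed
\end{proof}

Together these lemmas give our first main result.

\begin{theorem}\label{th_loops}
Let $G$ be a strongly connected digraph with $n\ge2$ vertices,
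constant out-degree $k$ and conductance $\Phi$. Suppose every vertex
has at least $\ell\ge1$ loops, and put $\lambda=\log k/\log(\ell+1)$.
Then
$$\frac1{2\Phi}\le\ert(G)\le\frac{k^3n^{50\lambda}}{\Phi^2}.$$
A coloring $\A$ that satisfies the upper bound can be found in
expected polynomial time. It has
$\src(\A)\le1-\Phi^2k^{-3}n^{-50\lambda}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem_bottleneck}. By
Lemmas~\ref{lem_criterion} and~\ref{lem_key},
$$\ert(\A)\le384\,hn^9(4k)^h\,\Phi^{-2}\ln k.$$
From $h\le8\log_cn+2$ we get $h\le10n$, $4^h\le16n^{16}$ and
$k^h\le k^2n^{8\lambda}$. Since $384\cdot160\le n^{16}$, it follows
that $\ert(\A)\le k^3n^{42+8\lambda}\Phi^{-2}$. It remains to use
$\lambda\ge1$. The bound on the rate constant follows
from~(\ref{eq_rate}).

The distribution $\pi$ solves a rational linear system, and $g$ is
built greedily from it. A random choice of types can be checked in
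polynomial time and succeeds with probability more than $1/2$. \qed
\end{proof}

We have not tried to optimize the constant $50$. Always
$\lambda\le\log_2k$, and $\lambda\le2$ for a lazy digraph. This gives
the following criterion.

\begin{corollary}
Consider a family of lazy digraphs, or a family of digraphs of
bounded out-degree with a loop at every vertex. Its members have
colorings with expected reset time polynomial in $n$ and $k$ if and
only if $1/\Phi$ is bounded by a polynomial in $n$ and $k$.
\end{corollary}

Adding one loop at every vertex of an arbitrary digraph preserves
$\pi$ and multiplies $\Phi$ by $k/(k+1)$. So
Theorem~\ref{th_loops} applies to every digraph after this
modification, which costs one more letter.

\section{Coloring Eulerian Digraphs}\label{sec_euler}

In this section no loops are assumed. We use the construction of
Kari~\cite{Kari}: start from a coloring by permutations, exchange two
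colors at one vertex, and recolor the quotient as in~\cite{CKK}. What
is new is the estimate for random input. It rests on the observation
that the pair automaton used in~\cite{Ber} becomes, after adding one
vertex, a graph with equal in- and out-degrees.

We need the following standard fact, compare~\cite{AKLLR}.

\begin{lemma}\label{lem_return}
Let $H$ be a finite directed multigraph with $N$ edges in which the
in-degree of every vertex equals its out-degree. If $H$ has a path of
length $j$ from $u$ to $u'$, then the simple random walk from $u'$
reaches $u$ in expected time at most $jN$.
\end{lemma}
\begin{proof}
The components of $H$ are strongly connected, so we may assume that
$H$ is. The stationary distribution is proportional to the degrees,
whence the stationary walk uses all edges equally often. The expected
time between two traversals of an edge is therefore $N$. During this
time the walk goes from the end of the edge to its beginning. We add
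these estimates along the path. \qed
\end{proof}

Let $G$ be primitive and Eulerian, and let $n\ge2$. A regular
bipartite multigraph splits into perfect matchings, so $G$ has a
coloring $\A_0$ in which every letter is a permutation. If all
letters acted in the same way, then $G$ would have period $n$. Hence
there are a state $v$ and letters $a,b$ such that the states $x=v.a$
and $y=v.b$ differ. Let $\A_1$ be obtained from $\A_0$ by exchanging
the colors $a$ and $b$ at $v$.

A \emph{congruence} is an equivalence on $Q$ that is preserved by all
letters. An equivalence that relates $x$ and $y$ is a congruence of
$\A_0$ if and only if it is a congruence of $\A_1$, and the two
quotient automata coincide. Let $\equiv$ be the least such
congruence. The letters permute its classes, and by strong
connectivity all classes have the same size. So there are at most
$n/2$ classes.

\begin{lemma}\label{lem_classes}
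In $\A_1$, the expected time until every class of $\equiv$ is mapped
to a single state is at most $kn^4/4$.
\end{lemma}
\begin{proof}
All transitions in this proof are those of $\A_1$. Define a directed
multigraph $H$ as follows. Its vertices are the unordered pairs
$\{p,q\}$ with $p\equiv q$ and $p\ne q$, and one more vertex $*$. For
every letter $z$, the pair $\{p,q\}$ has an edge to $\{p.z,q.z\}$ if
$p.z\ne q.z$, and an edge to $*$ otherwise. The vertex $*$ has two
edges to $\{x,y\}$.

Let $m_z(p)$ be the number of preimages of $p$ under $z$. Then
$$m_a(x)=m_b(y)=0,\qquad m_a(y)=m_b(x)=2,$$
and all other values equal $1$. Preimages of equivalent states under
one letter are equivalent, because the letters permute the classes.
So $\sum_z m_z(p)m_z(q)$ edges lead from pairs to $\{p,q\}$. This sum
equals $k-2$ for the pair $\{x,y\}$ and $k$ for every other pair.
Each of the letters $a,b$ merges exactly one pair, and the other
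letters merge none, so $*$ has in-degree $2$. Thus the in-degree
equals the out-degree at every vertex of $H$. The number of edges is
at most $kn(n-1)/2+2\le kn^2/2$.

Next we select a few pairs whose merging suffices, as in the
algorithm of Hopcroft and Karp~\cite{HK}. Start with $e_1=\{x,y\}$,
and regard the selected pairs as edges of an undirected graph on $Q$.
As long as there are a selected pair $\{p,q\}$ and a letter $z$ such
that $p.z$ and $q.z$ lie in different components, select
$\{p.z,q.z\}$. This produces pairs $e_1,\dots,e_m$ with $m\le n-1$.
The final components form a congruence that relates $x$ and $y$ and
is contained in $\equiv$. So they are the classes of $\equiv$.

By construction, $H$ has a path of length at most $j$ from $*$ to
$e_j$. Until it merges, a pair moves as the simple random walk on
$H$. By Lemma~\ref{lem_return}, the pair $e_j$ merges in expected
time at most $jkn^2/2$. All classes have collapsed once all $e_j$
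have merged. Bounding the maximum of these times by their sum, we get
$\sum_{j<n}jkn^2/2\le kn^4/4$. \qed
\end{proof}

Recoloring the quotient does not spoil this estimate, which leads to
our second main result.

\begin{theorem}\label{th_euler}
Every primitive Eulerian digraph with $n$ vertices and constant
out-degree $k$ has a coloring $\A$ with
$$\ert(\A)\le\frac{kn^4}{3}\qquad\text{and}\qquad
\src(\A)\le1-\frac{3}{kn^4}\ \text{ for }n\ge2.$$
It can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
We use induction on $n$. For $n=1$ the empty word is reset. For
$n\ge2$ let $\overline G$ be the digraph of the quotient
$\A_1/{\equiv}$. It has at most $n/2$ vertices. It is Eulerian
because the letters permute the classes, and primitive because closed
walks of $G$ project to closed walks of the same length. By induction
it has a coloring with expected reset time at most $kn^4/48$.

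This coloring is described by a permutation $\rho_B$ of $\Sigma$ for
every class $B$: the letter $z$ acts on $B$ as $\rho_B(z)$ does in
$\A_1/{\equiv}$. Define a coloring $\A$ of $G$ by letting $z$ act on
every state of $B$ as $\rho_B(z)$ does in $\A_1$. Then $\equiv$ is a
congruence of $\A$, and the quotient is the chosen coloring of
$\overline G$.

After expected time at most $kn^4/48$, the automaton $\A$ maps $Q$
into one class. Count time from this moment. Let $B_i$ be the class
that contains the image at time $i$, and let $z_i$ be the next
letter. The class $B_i$ is determined by the earlier letters, so the
letters $\rho_{B_i}(z_i)$ are again independent and uniform. Under
them the image moves as in $\A_1$. By Lemma~\ref{lem_classes}, it
becomes a single state after further expected time at most $kn^4/4$.
Hence $\ert(\A)\le kn^4/48+kn^4/4\le kn^4/3$, and~(\ref{eq_rate})
gives the bound on the rate constant.

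The recursion has depth at most $\log_2n$. Each step computes a
decomposition into matchings and a least congruence, which takes
polynomial time. \qed
\end{proof}

In particular, the theorem covers every connected non-bipartite
regular undirected graph, with each edge taken in both directions.

\section{Bounding the Reset Time from Below}\label{sec_lower}

The bound of Theorem~\ref{th_euler} has the right order in $k$ and is
within a factor $O(n)$ of the worst case.

\begin{theorem}\label{th_cubic}
For all $n\ge6$ and $k\ge2$ there is a primitive Eulerian digraph $G$
with $n$ vertices and out-degree $k$ such that
$\ert(G)\ge(k-1)n^3/256$.
\end{theorem}
\begin{proof}
Take $Q=\mathbb Z_n$ with $k$ edges from every $i$ to $i+1$. Replace
one edge $-1\to0$ and one edge $0\to1$ by an edge $-1\to1$ and a loop
at $0$. The digraph is Eulerian and primitive.

Lift the random walk to a walk $Y_L$ on $\mathbb Z$ with steps $0$,
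$1$ and $2$. Put $\eta(i)=i-1/(k-1)$ if $n$ divides $i$, and
$\eta(i)=i$ otherwise. Let $W_L=\eta(Y_L)-\eta(Y_0)-L$. At the vertex
$-1$, the increment of $W$ is $1$ with probability $1/k$ and
$-1/(k-1)$ otherwise. At the vertex $0$ the signs are reversed, and
at other vertices the increment is zero. So $W$ is a martingale. If
the initial vertex is uniform, then
$$\E\,W_L^2=\frac{2L}{(k-1)n}.$$

Fix any coloring. Drive two walks by the same random word of length
$L$, starting at a uniform $p\in\{0,\dots,n-1\}$ and at
$p+\lfloor n/2\rfloor$. Let $W$ and $W'$ be their martingales. If the
word is reset, then the final values of $\eta$ differ by a multiple
of $n$. The difference of the initial values is at distance at least
$\lfloor n/2\rfloor-1\ge n/4$ from $n\mathbb Z$. So in this case
$|W_L-W'_L|\ge n/4$. As $\E(W_L-W_L')^2\le8L/((k-1)n)$, Chebyshev's
inequality gives
$$\Prob(\NSYN_L)\ge1-\frac{128L}{(k-1)n^3}.$$
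Summing the positive parts over $L$ proves the theorem. \qed
\end{proof}

Finally, a synchronizing coloring need not be fast, even when both
Theorem~\ref{th_loops} and Theorem~\ref{th_euler} apply to its
digraph.

\begin{theorem}\label{th_slow}
For every $n=4m$ with $m\ge2$ there is an Eulerian digraph with $n$
vertices, out-degree $4$ and a loop at every vertex, which has a
coloring $\A$ with a reset word of length $n/2$ and with
$\ert(\A)\ge3^{n/4-1}$.
\end{theorem}
\begin{proof}
The states are the triples
$q=(i,\beta,s)\in\mathbb Z_m\times\mathbb Z_2\times\mathbb Z_2$, and
we call $i$ the \emph{layer} of $q$. Writing $[\,\cdot\,]$ for the
indicator of a condition, put
\begin{gather*}
\alpha(q)=(i+1,\ \beta,\ s+[i=m-1]\,\beta),\\
q.b=(i+1,\ [i=0]\,s,\ s),\qquad q.c=(i+1,\ 1+[i=0]\,s,\ s).
\end{gather*}
If $i\ne0$, let $q.a=\alpha(q)$ and $q.d=q$. If $i=0$, let $q.a=q$
and $q.d=\alpha(q)$.

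The map $\alpha$ is a permutation. So every state is entered by one
loop, one $\alpha$-edge and two edges labeled $b$ or $c$. The letters
$b,c$ give $\beta$ any value on entering any layer, and $s$ can be
changed in layer $m-1$. Thus the digraph is Eulerian and strongly
connected. The word $a^{m-1}b$ maps $Q$ into
$\{(1,0,0),(1,1,1)\}$, and a second application maps both these
states to $(1,0,0)$. So $(a^{m-1}b)^2$ is reset.

Now follow the states $(1,0,0)$ and $(1,0,1)$. Their images always
lie in the same layer. Their last coordinates can become equal only
when $a$ is read in layer $m-1$ while their second coordinates
differ. Reading $b$ or $c$ outside layer $0$ makes the second
coordinates equal. So merging requires a passage through the layers
$1,\dots,m-1$ in which every layer is left by the letter $a$. Each
passage has this property with probability $3^{-(m-1)}$,
independently of the others. Hence $\ert(\A)\ge3^{m-1}$. \qed
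\end{proof}

\section{Conclusions}

Every primitive Eulerian digraph has a coloring that random input
resets in polynomial expected time. For lazy digraphs, and for
digraphs of bounded out-degree with a loop at every vertex, such a
coloring exists exactly when the inverse conductance is polynomially
bounded. By coupling from the past~\cite{PW96}, each of these
colorings also produces an exact sample from $\pi$ out of $\ert(\A)$
random letters on average.

We have not settled the question for arbitrary primitive digraphs. It
remains open whether $\ert(G)$ is always bounded by a polynomial in
$n$, $k$ and the mixing time of $G$. In the Eulerian case the worst
possible order of $\ert(G)$ lies between $kn^3$ and $kn^4$, and we do
not know its exact value.

\end{document}
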